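\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{On Gradient Coding with Partial Recovery:\\ A Short Proof of the Computation Load Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In gradient coding with partial recovery, each of $n$ workers holds at most a fraction $l$ of the data, and a master must obtain the gradient sum over at least a fraction $\alpha$ of the data whichever $s$ workers straggle. Sarmasarkar, Lalitha and Karamchandani proved that every such scheme satisfies $\binom{s}{y}/\binom{n}{y}\le 1-\alpha$ with $y=\lceil nl\rceil$. We give a one-paragraph proof of this theorem in its full generality. The proof credits each data subset to its first surviving copy and observes that later copies are no more likely to be credited than earlier ones. It needs neither a balancing lemma for binomial coefficients nor Jensen's inequality. We include the matching construction, in which the number of data subsets and the communication load are unrestricted. Finally, we give short pigeonhole proofs for the two cyclic schemes of the same authors, under their conditions on the parameters.
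\end{abstract}

\section{Introduction}
A computation that is shared among many machines is delayed by the slowest of them, the stragglers. If the same data is given to several machines, the stragglers can be ignored, but every machine has more work to do. This paper concerns the basic lower bound on that extra work when part of the data may be lost.

\subsection{Gradient Coding}
Tandon et al.\ \cite{tandon} studied this question for a sum of gradients that must be recovered exactly. Their converse is immediate. If a data subset has at most $s$ copies, then $s$ stragglers can remove all of them, so every data subset needs $s+1$ copies.

\subsection{Gradient Coding with Partial Recovery}
Sarmasarkar, Lalitha and Karamchandani \cite{slk} ask only for the sum over some fraction $\alpha$ of the data subsets. Their main result \cite[Theorem 1]{slk} bounds the computation load of an arbitrary scheme from below. One can no longer argue about each data subset separately, since a scheme may replicate some subsets heavily and neglect others.

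The proof in \cite{slk} has two stages. If the $i$th of the $k$ data subsets has $y_i$ copies, a double count over all straggler sets gives
\begin{equation}\label{eq:old}
\sum_{i=1}^{k}\binom{n-y_i}{n-s}\le (1-\alpha)k\binom{n}{s}.
\end{equation}
A separate inequality \cite[Claim 1, Appendix A]{slk} then shows that, for a given total, the left side is smallest when the $y_i$ are as equal as possible.

The first stage was already known in distributed storage. It is due to El Rouayheb and Ramchandran \cite[Lemma 14]{err} when the $y_i$ are equal, and the unequal case appears in Benerjee and Gupta \cite[Theorem 10]{bg}. The two stages together are the counting argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{kst}, applied to the bipartite graph that joins each worker to the data subsets it does not hold. The shortest earlier route known to us is the textbook form of that argument. One derives \eqref{eq:old}, checks that $a\mapsto\binom{a}{n-s}$ has a convex nondecreasing extension to real $a$, applies Jensen's inequality, and converts the resulting ratio of binomial coefficients.

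\subsection{Our Contributions}
The contribution of this paper lies in its proofs.

\noindent(a) In Section~\ref{sec:lower} we prove \cite[Theorem 1]{slk} in one stage. We retain the average over straggler sets, but we count the copies that are used instead of the data subsets that are lost. The chance that a copy is used depends only on the number of copies before it. As a result, the numbers $y_i$ never appear and there is nothing to balance. The proof uses one inclusion of events and the fact that any $N$ terms of a list sum to at most its $N$ largest terms.

\noindent(b) In Section~\ref{sec:upper} we note that the same proof gives the exact optimum at every rational load, when the number of data subsets and the communication load are unrestricted. The matching scheme is a mixture of two schemes from \cite[Theorem 2]{slk}.

\noindent(c) In Section~\ref{sec:cyclic}, which is independent of the main proof, we reprove the two cyclic achievability results \cite[Theorems 5 and 7]{slk} under the conditions given there. Deleting some stragglers from the cycle replaces the search procedures of \cite[Appendices C and D]{slk}.

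The device behind (a) is classical in operations research. Daskin's expected covering model \cite{daskin} gives the $j$th server covering a location a value that decreases with $j$, for servers that are busy independently. Spending a budget on the largest increments is known as marginal analysis \cite{fox}. We have not seen these ideas used to prove the present worst-case bound.

\section{Problem Formulation}
We use the model of \cite{slk}. There are $n$ workers $W_1,\dots,W_n$ and $k$ data subsets $D_1,\dots,D_k$ of equal size, with partial gradients $g_1,\dots,g_k$.

\begin{definition}
(GC scheme): In an $(n,k,m,l)$ gradient coding (GC) scheme, each worker sends $m$ fixed linear combinations of $g_1,\dots,g_k$. A worker \emph{holds a copy} of $D_i$ if $g_i$ has a nonzero coefficient in at least one of its messages. The largest number of data subsets held by one worker is $kl$. We call $m$ the communication load and $l$ the computation load.
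\end{definition}

\begin{definition}
(Feasibility): Let $0<\alpha\le1$ and $1\le s\le n$. A scheme is \emph{$(\alpha,s)$-feasible} if, for every set of $s$ stragglers, some linear combination of the messages of the other workers equals $\sum_{i\in I}g_i$ identically, for a set $I$ with $|I|\ge\alpha k$.
\end{definition}

A worker that does not straggle is said to \emph{respond}. Feasibility forces $s<n$ and $0<l\le 1$. As usual, $\binom{s}{y}=0$ for $y>s$.

\section{Lower bound on the computation load}\label{sec:lower}

\begin{theorem}[{\cite[Theorem 1]{slk}}]\label{thm:main}
Every $(\alpha,s)$-feasible $(n,k,m,l)$ GC scheme satisfies
\[
\frac{\binom{s}{y}}{\binom{n}{y}}\le 1-\alpha,\qquad\text{where } y=\lceil nl\rceil .
\]
\end{theorem}

\begin{proof}
Number the copies of each data subset $1,2,\dots$ in any order, and then choose $s$ stragglers uniformly at random. Call a copy \emph{used} if it is the first copy of its data subset whose worker responds. Each recovered data subset has a used copy, so at least $\alpha k$ copies are always used. By symmetry, a copy numbered $j$ is used with probability
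\[
p_j=\Pr(W_1\text{ responds and }W_2,\dots,W_j\text{ all straggle}).
\]
These events shrink as $j$ grows, so $p_1\ge p_2\ge\dots\ge p_n\ge0$. There are at most $nkl\le ky$ copies, and at most $k$ of them carry any one number. Their probabilities therefore sum to at most the $ky$ largest terms of the list in which each $p_j$ is written $k$ times:
\begin{equation}\label{eq:main}
\alpha k\le \mathbb{E}[\text{number of used copies}]\le k(p_1+\dots+p_y).
\end{equation}
Finally, $p_1+\dots+p_y$ is the probability that $y$ given workers, taken in order, have a first responding member. This is the probability that they do not all straggle, namely $1-\binom{s}{y}/\binom{n}{y}$.
\end{proof}

\begin{example}
For $n=5$ and $s=3$ we have $(p_1,\dots,p_5)=(0.4,\,0.3,\,0.2,\,0.1,\,0)$. The load $l=2/5$ allows $2k$ copies. No choice is better than $k$ first copies and $k$ second copies, so $\alpha\le0.4+0.3=0.7$. The scheme in \cite[Example 1]{slk} attains this value.
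\end{example}

\section{Feasible GC schemes with least computation load}\label{sec:upper}
Put $f(j)=\binom{s}{j}/\binom{n}{j}$, so that $p_1+\dots+p_j=1-f(j)$ for $0\le j\le n$. The proof above loses nothing except in rounding $nl$ up to $y$, as the next theorem shows. Its converse part is implicit in the proof of \cite[Theorem 1]{slk}. Its construction combines two instances of \cite[Theorem 2]{slk}, in the manner of memory sharing in coded caching \cite{mn}.

\begin{theorem}\label{thm:exact}
Let $l\in(0,1]$ be rational, and write $nl=y-\theta$ with $y=\lceil nl\rceil$. An $(\alpha,s)$-feasible $(n,k,m,l)$ GC scheme exists for some $k$ and $m$ if and only if
\begin{equation}\label{eq:exact}
\theta f(y-1)+(1-\theta)f(y)\le1-\alpha .
\end{equation}
If \eqref{eq:exact} holds and $\theta=0$, one may take $k=\binom{n}{y}$ and $m=\binom{n-1}{y-1}$.
\end{theorem}

\begin{proof}
A scheme has at most $nkl=ky-k\theta$ copies, and this number is an integer. Keeping only that many terms in \eqref{eq:main} gives $\alpha\le p_1+\dots+p_y-\theta p_y$, which is \eqref{eq:exact}.

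For the construction, choose $k$ so that $u=\theta k/\binom{n}{y-1}$ and $v=(1-\theta)k/\binom{n}{y}$ are integers. For each set of $y-1$ workers, let $u$ data subsets be held by exactly those workers. For each set of $y$ workers, do the same with $v$ data subsets. Every worker then holds $k(y-\theta)/n=kl$ data subsets, and it sends their gradients separately, so $m=kl$. For any $s$ stragglers, the number of gradients that fail to reach the master is
\[
u\binom{s}{y-1}+v\binom{s}{y}=k\bigl(\theta f(y-1)+(1-\theta)f(y)\bigr)\le(1-\alpha)k .
\]
The master adds up the others. When $\theta=0$, take $u=0$ and $v=1$.
\end{proof}

\begin{remark}
Since $p_j=f(j-1)-f(j)$, the monotonicity of the $p_j$ is equivalent to the discrete convexity on which the earlier proofs rest. It is also a special case of Theorem~\ref{thm:main}. Indeed, let $s<n$ and $1\le y<n$, and run the construction above with half of the data on sets of $y-1$ workers and half on sets of $y+1$ workers. The load is $y/n$, and the recovered fraction is $p_1+\dots+p_y+(p_{y+1}-p_y)/2$. For this scheme, Theorem~\ref{thm:main} says exactly that $p_{y+1}\le p_y$. Thus every proof of the theorem establishes this inequality. Counting used copies makes it an inclusion of events and gives the general case directly.
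\end{remark}

\section{Cyclic feasible GC schemes}\label{sec:cyclic}
We now take $k=n$ and put $\beta=\lceil\alpha n\rceil$ and $r=s+1+\beta-n$. We assume $s<n$ and $r\ge1$, as is implicit in \cite{slk}. Then $r\le\beta$, and we write $\beta=qr+x$ with $q\ge1$ and $0\le x<r$.

\begin{definition}
(Cyclic GC scheme): An $(n,n,m,r/n)$ GC scheme is \emph{cyclic} if each $W_i$ holds $D_i,\dots,D_{i+r-1}$, with indices taken modulo $n$.
\end{definition}

Place the workers clockwise on a circle, and call $g_i+\dots+g_{i+t-1}$ the message of $W_i$ of \emph{length} $t$. Suppose that we select some responding workers and one such message from each. If each length is at most the clockwise distance to the next selected worker, then no gradient occurs twice. (For a single selected worker, that distance is the whole circle.) If the lengths also add up to $\beta$, the master decodes by addition.

Deleting stragglers from the circle and closing the gaps does not increase any distance. It therefore suffices to find such a selection on the shortened circle.

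\begin{theorem}[{\cite[Theorem 5]{slk}}]\label{thm:cyc1}
If $s<n$, $r\ge1$ and $r$ divides $\beta$, there is an $(\alpha,s)$-feasible cyclic $(n,n,1,r/n)$ GC scheme.
\end{theorem}

\begin{proof}
Each worker sends its message of length $r$. Delete any $n-\beta$ stragglers. The shortened circle has $qr$ positions and $r-1$ stragglers, so one of the $r$ residue classes of positions modulo $r$ contains no straggler. Select its $q$ members.
\end{proof}

The last step is the familiar pigeonhole argument for full recovery; see the fractional repetition scheme of \cite{tandon} and, for cyclic assignments, \cite[Theorem III.6]{okb}. The selection of workers with disjoint data under a cyclic assignment is also studied in \cite{ssl}.

\begin{theorem}[{\cite[Theorem 7]{slk}}]\label{thm:cyc2}
If $s<n$, $r\ge1$ and $r-(\beta\bmod r)\le n-\beta$, there is an $(\alpha,s)$-feasible cyclic $(n,n,2,r/n)$ GC scheme.
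\end{theorem}

\begin{proof}
By Theorem~\ref{thm:cyc1} we may assume $x>0$. Each worker sends its messages of lengths $r$ and $x$. Put $h=r-x$ and delete any $n-\beta-h\ge0$ stragglers. This leaves $(q+1)r$ positions and $r+h-1$ stragglers. If some residue class modulo $r$ contains no straggler, select its $q+1$ members, one with length $x$ and the rest with length $r$.

Otherwise all $r$ classes contain a straggler, so at most $h-1$ of them contain two or more. Call these classes \emph{crowded}. Choose a straggler at position $a$ in an uncrowded class and a responding worker at position $a+j$, with $j\ge1$ minimal over all such pairs. Such a pair exists because $h-1<r$ and $s<n$. By minimality, the positions $a+1,\dots,a+j-1$ all hold stragglers and lie in crowded classes. Any $h$ consecutive positions lie in $h$ different classes, so $j\le h$.

Select $a+j$ with length $x$, and select $a+r,\dots,a+qr$ with length $r$. The latter workers respond because $a$ is the only straggler in its class. The distance from $a+j$ to $a+r$ is $r-j\ge x$, and the other distances between consecutive selected workers are at least $r$. The lengths add up to $qr+x=\beta$.
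\end{proof}

\section{Discussion}
a) The proof of Theorem~\ref{thm:main} uses only the total number of copies and the fact that a recovered data subset must be held by a responding worker. It therefore also applies with the average load in place of the maximum load, and to nonlinear schemes. b) For the same reason, it gives no information about the communication load $m$. We have not revisited the other results of \cite{slk}, which include lower bounds for $m=1$ and further constructions with reduced communication.

\end{document}
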